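# ON THE DETERMINATION OF A GENERIC SEMI-DEFINITE PROGRAM BY ITS BARRIER VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v(r)$ be the optimal value of the logarithmic barrier problem, with parameter $r$, of a semi-definite program with $m$ variables and matrices of order $n\ge3$. We ask whether the function $v$ determines the program among the primal and dual strictly feasible programs of the same size. Let $N=n(n+1)/2$ and $1\le m<N$. For generic data the answer is yes, up to an affine change of variables and a congruence, unless $m=2$ or $m=N-2$. In these two cases exactly $2^{(n-1)(n-2)/2}$ non-isomorphic programs share the function $v$. Generic linear programs with $m<n$ variables are determined, among linear programs of the same size, with no exceptional value of $m$.

**Keywords.** Semi-definite programming, logarithmic barrier, value function, central curve, inverse problem.

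**Mathematics Subject Classification.** 90C22, 90C05, 90C51, 14M12.

## 1. Introduction

We are concerned with the program

$$\inf_y\Big[\,b^ty\;:\;B(y)=\sum_{i=1}^m y_iA_i-C\succeq0,\ y\in\mathbb R^m\Big],\tag{D}$$

where $C$ and the $A_i$ are real symmetric matrices of order $n$. The $A_i$ are assumed independent, and both (D) and its dual strictly feasible. For $r>0$, set

$$v(r)=\min_y\,\big[\,b^ty+nr\ln r-r\ln\det B(y)\;:\;B(y)\succ0\,\big].\tag{$D_r$}$$

Crouzeix and Merikhi [5] study this function, which they denote by $m(r)$. They show that it is convex and compute its derivative. By their formula, knowing $v$ amounts to knowing two numbers at each point of the central path: the objective and the determinant. The coordinates of the point are not given. Our question is how much of the program can be deduced from $v$.

Two operations leave $v$ unchanged. One is an affine change of variables that respects the objective. The other is a congruence $B\mapsto G^tBG$ with $\det G=\pm1$. Programs related in this way will be called isomorphic. Let $n\ge3$, $N=n(n+1)/2$ and $1\le m<N$. We compare a generic program with all programs of the same size, generic or not, and prove the following.

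- If $m\ne2$ and $m\ne N-2$, the function $v$ determines the program up to isomorphism.
- If $m=2$ or $m=N-2$, exactly $2^{(n-1)(n-2)/2}$ isomorphism classes have this function $v$.
- A generic linear program, that is, one with diagonal matrices, is determined by $v$ among linear programs whenever $1\le m<n$.

For $2\le m\le N-3$, the functions $v$ depend on $d=(m+1)(N-m+1)-n^2+1$ parameters. Almost every choice of $d+1$ values of $r$ then gives the same information as the whole function. These results concern exact values, and no numerical reconstruction method is claimed.

We know of no earlier work on this question. The closest results go in the opposite direction, from the data to the central path. Bayer and Lagarias [2] treated the central path of a linear program as an algebraic curve, and its ideal, degree and genus are determined in [6]. For semi-definite programs, the degree is studied in [1, 11], and the variety of complete quadrics is applied to such counts in [14]. Our strategy is to prove generic injectivity of a map by using the image of its differential. It is borrowed from the Torelli theorems of algebraic geometry [4, 7].

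Section 2 fixes the notation, and Section 3 gives some elementary properties of $v$. Section 4 contains the algebraic geometry. It is used in Section 5 to recover the central path, and then the barrier function, from $v$ and its variations. The main theorems are in Section 6. The examples of Section 7 show that genericity and a fixed size are both needed.

## 2. A brief background on the barrier problem

Two cases are treated together.

- *Semi-definite case.* $V$ is the space of symmetric matrices of order $n$, $\mathcal G$ is the group of real matrices of determinant $\pm1$, and $c=3$.
- *Diagonal case.* $V$ is the space of diagonal matrices, $\mathcal G$ is the group of monomial matrices of determinant $\pm1$, and $c=2$.

We write $N=\dim V$ and $\langle S,X\rangle=\operatorname{trace}(SX)$. The Lie algebra $\mathfrak g$ of $\mathcal G$ consists of the traceless matrices, diagonal in the second case. Throughout, $n\ge3$ and $1\le m\le N-1$.

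It is convenient to homogenize. Let $U=\mathbb R^{m+1}$. A *program* is a triple $P=(B,\alpha,\beta)$, where $B:U\to V$ is linear and $\alpha,\beta\in U^*$. It stands for the problem

$$\inf_u\,[\,\beta(u):\alpha(u)=1,\ B(u)\succeq0\,].$$

Problem (D) corresponds to $u=(u_0,y)$, $B(u)=\sum y_iA_i-u_0C$, $\alpha(u)=u_0$ and $\beta(u)=b^ty$. Let $B^*X$ denote the form $u\mapsto\langle B(u),X\rangle$. The assumptions of [5] become:

(H1) $B$ is injective on $\ker\alpha$.

(H2) Some $u$ satisfies $\alpha(u)=1$ and $B(u)\succ0$, and some $X\succ0$ in $V$ satisfies $B^*X-\beta\in\mathbb R\alpha$.

They define an open semi-algebraic set $\mathcal P$ of triples, to which all our programs belong. The following facts come from [5, Sect. 3] and the implicit function theorem.

(a) The barrier problem has a unique solution $u_r$. It is characterized by the existence of a number $h(r)$ such that
$$\alpha(u_r)=1,\qquad X_r:=rB(u_r)^{-1}\succ0,\qquad B^*X_r=\beta-h(r)\alpha.\tag{1}$$
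The objective $g(r)=\beta(u_r)$ equals $h(r)+nr$.

(b) $u_r$ and $v(r)=v_P(r)$ are analytic in $(P,r)$.

(c) $v'(r)=n+n\ln r-\ln\det B(u_r)$, and so $h=v-rv'$. Hence two programs have the same $v$ if and only if they have the same functions $g(r)$ and $\det B(u_r)$.

(d) $g'>0$ if $\beta\notin\mathbb R\alpha$.

Two programs $P$ and $\widetilde P$ are *isomorphic* if, for some $T\in GL(U)$ and $G\in\mathcal G$,

$$\widetilde\alpha=\alpha T,\qquad\widetilde\beta=\beta T,\qquad\widetilde B(u)=G^tB(Tu)G.$$

They are *barrier-equivalent* if the last condition is replaced by a weaker one: $\widetilde B(u)$ and $B(Tu)$ have the same determinant for all $u$, and are positive definite for the same $u$. It suffices to check that both are positive definite at one point, because the cone $\{B\succ0\}$ is a connected component of $\{\det B\ne0\}$. Barrier-equivalent programs have the same $v$.

A property holds for *generic* $P$ if it holds outside the zero set of a nonzero polynomial. The exceptional sets below are semi-algebraic and invariant under $GL(U)$. A triple with $\alpha,\beta$ independent takes the form (D) after a change of basis, which can locally be chosen continuously. Thus genericity has the same meaning for triples and for the data $(A_i,C,b)$.

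## 3. The function $v$: elementary aspects

### 3.1. The first variation

Apply the envelope theorem to (1). A variation $\delta P=(\delta B,\delta\alpha,\delta\beta)$ gives

$$\delta v(r)=\delta\beta(u_r)-h(r)\,\delta\alpha(u_r)-\langle\delta B(u_r),X_r\rangle.\tag{2}$$

We denote by $\mathcal T_P$ the space of all the functions $\delta v$. Its dimension is lower semi-continuous in $P$. It contains the space of coordinate functions of the central path,

$$\mathcal L_P=\{r\mapsto\ell(u_r):\ell\in U^*\}.$$

### 3.2. $v$ determines the value function of the dual

Call $P$ *proper* if $B$ is injective and $\alpha,\beta$ are independent. For (D), this means that $C\notin\operatorname{span}(A_i)$ and $b\ne0$. To a proper program we attach the subspaces

$$F_{m-1}=B(\ker\alpha\cap\ker\beta)\subset F_{m+1}=B(U),\tag{3}$$

indexed by their dimensions. Two independent linear forms $\xi,\eta$ are defined on $F_{m-1}^\perp$ by

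$$B^*X=\xi(X)\beta-\eta(X)\alpha.\tag{4}$$

Their common kernel is $F_{m+1}^\perp$. By (1), $\xi(X_r)=1$ and $\eta(X_r)=h(r)$.

The dual program $P^*$ consists of the inclusion $F_{m-1}^\perp\to V$ and the forms $\xi,-\eta$. It is proper, it has $N-m$ variables, and its central path is $X_r$. Therefore

$$v_{P^*}(r)=nr(1+\ln r)-v_P(r).\tag{5}$$

Up to a change of basis in $U$, a proper program is a subspace of $V$ equipped with two linear forms. On these objects, duality is a semi-algebraic homeomorphism with $P^{**}=P$, and it respects isomorphism.

Properness can be read from $v$. If $P$ is proper, then (d) applied to $P$ and $P^*$ shows that neither $g$ nor $h$ is constant. If $\beta\in\mathbb R\alpha$, then $g$ is constant. If $B(w)=0$ with $w\ne0$, then $h=\beta(w)/\alpha(w)$ is constant.

**Proposition 1.** *Let $m=1$ or $m=N-1$, and let $P$ be proper. Every program with the same value function is isomorphic to $P$.*

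*Proof.* Let $m=1$, and use $(\alpha,\beta)$ as coordinates on $U$. Then $u_r=(1,g(r))$ with $g$ nonconstant. By (c), $v$ determines the binary form $\det B$, and the point $u_1$ at which $B\succ0$. By simultaneous diagonalization, these determine $B$ up to congruence by $\mathcal G$. The case $m=N-1$ follows from (5). □

### 3.3. The two equivalence relations are closed

**Proposition 2.** *Let $P_k\to P$ and $\widetilde P_k\to\widetilde P$, with $P$ and $\widetilde P$ proper. If $P_k$ and $\widetilde P_k$ are barrier-equivalent for all $k$, so are $P$ and $\widetilde P$. The same holds for isomorphism.*

*Proof.* The change of variables $T_k$ matches the central points at $r=1$. It is an isometry between the Hessians of $-\ln\det\widetilde B_k$ and $-\ln\det B_k$ at these points. These Hessians converge to positive definite forms on $U$. Hence a subsequence of $T_k$ converges to an invertible $T$ with $T\widetilde u_1=u_1$, and the identities pass to the limit.

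In the case of isomorphism, $G_k$ is a congruence between two matrices which have positive definite limits. It is therefore bounded, and we extract a further subsequence. □

## 4. Some useful vanishing results

In this section the spaces $U$ and $V$ are complexified. "General" means in a nonempty Zariski open set. Besides the theorems of Bertini and Lefschetz, we use four classical facts.

(F1) *Kawamata–Viehweg* [13, Sect. 4.3]. If $\mathcal N$ is a nef and big line bundle on a smooth projective variety $\Sigma$, then $H^k(\Sigma,\mathcal N^{-1})=0$ for $k<\dim\Sigma$.

(F2) *The Koszul resolution.* Let $\Sigma'\subset\Sigma$ be cut out transversally by $e$ sections of a line bundle $\mathcal N$. If a line bundle $\mathcal F$ satisfies $H^k(\Sigma,\mathcal F\otimes\mathcal N^{-k})=0$ for $1\le k\le e$, then every section of $\mathcal F$ on $\Sigma'$ extends to $\Sigma$.

(F3) The entries of the adjugate $\operatorname{adj}X$, $X\in V$, generate a radical Cohen–Macaulay ideal of codimension $c$. For symmetric matrices this is due to Kutz [12]. For diagonal matrices it is the square-free monomial ideal of degree $n-1$, to which the Hilbert–Burch theorem applies.

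(F4) If a bilinear form $\varphi$ on $V\times V$ satisfies $\varphi(S,S^{-1})=0$ for all invertible $S$, then $\varphi(S,X)=\langle Z^tS+SZ,X\rangle$ for some $Z\in\mathfrak g\otimes\mathbb C$.

The diagonal case of (F4) is immediate. In the symmetric case, write $\varphi(S,X)=\langle\Lambda S,X\rangle$. The hypothesis says that the maps $e^{t\Lambda}$ preserve the determinant. By Frobenius' theorem [8], such linear maps are congruences of determinant $\pm1$, and (F4) follows by passing to Lie algebras.

Let $\mathcal Q$ be a smooth projective resolution of the closure of

$$\{([S],[S^{-1}]):\det S\ne0\}\subset\mathbb P(V)\times\mathbb P(V),$$

which is an isomorphism over this open set. The complete quadrics give one such resolution in the semi-definite case. We have $\dim\mathcal Q=N-1$. A point of $\mathcal Q$ has two images $[S]$ and $[X]$, and $SX$ is always a scalar matrix. The *boundary* is the complement of the invertible locus. The line bundles $\mathcal O(a,b)$ are pulled back from $\mathbb P(V)\times\mathbb P(V)$.

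Given a complete flag $0=F_0\subset F_1\subset\dots\subset F_N=V$, set

$$\Gamma_{i,j}=\{q\in\mathcal Q:\ S\in F_j,\ X\in F_i^\perp\},\qquad0\le i<j\le N.$$

The two subspaces in this definition are not in general position with respect to each other, so smoothness requires an argument.

**Lemma 1.** *A general flag has the following properties.*

(i) *No point of $\mathcal Q$ satisfies $S\in F_k$ and $X\in F_k^\perp$ for the same $k$.*

(ii) *The $N-j+i$ linear equations of $\Gamma_{i,j}$ are transversal. So $\Gamma_{i,j}$ is smooth of pure dimension $j-i-1$.*

(iii) *No component of $\Gamma_{i,N}$ or $\Gamma_{0,j}$ lies in the boundary.*

(iv) *On each $F_k$ or $F_k^\perp$ of dimension at least $c+1$, the entries of the adjugate generate a radical ideal of codimension $c$.*

*Proof.* (i) We may assume $0<k<N$. Such a point has $\langle S,X\rangle=0$, hence $SX=0$. For $S$ of a given rank, the solutions $X$ of $SX=0$ form a space whose dimension is the codimension of the matrices of that rank. So the pairs $([S],[X])$ with $SX=0$ form a variety of dimension $N-2$. For each pair, the condition $S\in F_k\subset X^\perp$ has codimension
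$$k(N-k)-(k-1)(N-k-1)=N-1$$
in the Grassmannian. A general $F_k$ therefore avoids all the pairs.

(ii) Consider flags satisfying (i), and move the flag by $e^{t\Lambda}$ with $\Lambda\in\operatorname{End}V$. At a point of $\Gamma_{i,j}$, the derivatives of the equations are $-\langle\Lambda S,X'\rangle$ and $\langle\Lambda S',X\rangle$. Here $X'$ runs through a basis of $F_j^\perp$, and $S'$ through a basis of $F_i$.

A linear dependence between these functions of $\Lambda$ gives $S\otimes X'=S'\otimes X$ with $S'\in F_i$ and $(S',X')\ne0$. Then $S\in F_i$, which contradicts (i). So the equations are transversal when the flag is allowed to vary. By generic smoothness, they are transversal for a general fixed flag.

(iii) The linear forms in $X$ have no common zero on $\mathcal Q$. Hence $i$ general ones cut the boundary in dimension at most $N-2-i$. The same argument applies to $S$.

(iv) By (F3) and Bertini's theorem, the quotient ring is Cohen–Macaulay, of the expected positive dimension, and reduced away from the origin. It is therefore reduced. □

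We fix such a flag in the next two lemmas.

**Lemma 2.** *Let $j-i\ge2$. If $N-i\ge c+1$, then:*

(a) *$\Gamma_{i,j}$ is connected;*

(b) *every section of $\mathcal O(1,0)$ on $\Gamma_{i,j}$ is a linear form in $S$;*

(c) *$\mathcal O(1,-1)$ has no nonzero section on $\Gamma_{i,j}$.*

*If $j\ge c+1$, the same holds with the roles of $S$ and $X$ exchanged.*

*Proof.* Set $\Sigma=\Gamma_{i,N}$. By Lemma 1, $\Sigma$ is smooth, irreducible and birational to $\mathbb P(F_i^\perp)$. In particular $H^1(\Sigma,\mathcal O)=0$. Both projections are generically injective on $\Sigma$. Hence $\mathcal O(a,b)$ is nef and big on $\Sigma$ when $a,b\ge0$ and $(a,b)\ne(0,0)$.

The variety $\Gamma_{i,j}$ is cut out in $\Sigma$ by $N-j<\dim\Sigma$ sections of $\mathcal O(1,0)$. Let $\mathcal F$ be $\mathcal O$, $\mathcal O(1,0)$ or $\mathcal O(1,-1)$. By (F1) and $H^1(\Sigma,\mathcal O)=0$,
$$H^k(\Sigma,\mathcal F\otimes\mathcal O(-k,0))=0,\qquad1\le k\le N-j.$$
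By (F2), the sections of $\mathcal F$ extend to $\Sigma$. This proves (a), and reduces (b) and (c) to the case of $\Sigma$.

Let $s$ be a section of $\mathcal O(1,-\epsilon)$ on $\Sigma$, with $\epsilon\in\{0,1\}$. Over the invertible locus it is a function $s(S,X)$ of bidegree $(1,-\epsilon)$. By compactness of $\Sigma$, there is a constant $K$ with $|s(S,X)|\le K\|S\|\,\|X\|^{-\epsilon}$. For invertible $X\in F_i^\perp$, set $\phi(X)=s(\operatorname{adj}X,X)$. This function is holomorphic and homogeneous of degree $n-1-\epsilon\ge1$, and
$$|\phi(X)|\le K\,\|\operatorname{adj}X\|\,\|X\|^{-\epsilon}.$$
By Riemann's extension theorem, $\phi$ is a polynomial on $F_i^\perp$. It vanishes wherever $\operatorname{adj}X=0$. By Lemma 1(iv), it belongs to the ideal generated by the entries of $\operatorname{adj}X$, which have degree $n-1$. So $\phi=0$ if $\epsilon=1$, and $\phi$ is a linear form in $\operatorname{adj}X$ if $\epsilon=0$.

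The last assertion is proved in the same way, with $\Sigma=\Gamma_{0,j}$. □

**Lemma 3.** *Let $c-1\le m\le N-c$. Then $\Gamma=\Gamma_{m-1,m+1}$ has the following properties.*

(a) *A linear form in $S$ which vanishes on $\Gamma$ vanishes on $F_{m+1}$.*

(b) *A bilinear form $\varphi(S,X)$ which vanishes on $\Gamma$ agrees on $F_{m+1}\times F_{m-1}^\perp$ with $\langle Z^tS+SZ,X\rangle$, for some $Z\in\mathfrak g\otimes\mathbb C$.*

*Proof.* (a) Suppose that the form vanishes on $\Gamma_{i,m+1}$, with $0<i\le m-1$. Divide it by the equation of this divisor in $\Gamma_{i-1,m+1}$. The quotient is a section of $\mathcal O(1,-1)$, hence zero. By induction, the form vanishes on $\Gamma_{0,m+1}$, which maps onto $\mathbb P(F_{m+1})$.

(b) Suppose that $\varphi$ vanishes on $\Gamma_{i,j}$, with $i\le m-1$ and $m+1\le j<N$. In $\Gamma_{i,j+1}$, this variety is the divisor of a linear form $\ell(S)$ which vanishes on $F_j$. The quotient $\varphi/\ell$ is a section of $\mathcal O(0,1)$. Since $j+1\ge c+1$, Lemma 2 shows that it is a linear form $\ell'(X)$. Then $\varphi-\ell\ell'$ vanishes on $\Gamma_{i,j+1}$, and it agrees with $\varphi$ on $F_{m+1}\times F_{m-1}^\perp$.

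In the same way, Lemma 2(b) allows us to pass from $\Gamma_{i,j}$ to $\Gamma_{i-1,j}$. After finitely many steps we obtain a form which vanishes on $\Gamma_{0,N}=\mathcal Q$, and (F4) applies. □

The last lemma passes from the determinant to the matrices. It may be known, and we include a proof for lack of a reference.

**Lemma 4.** *In the semi-definite case with $m\ge3$, a general $B:U\to V$ has the following properties.*

(i) *The entries of $\operatorname{adj}B$ generate a radical ideal of codimension $3$, whose zero set is that of the gradient of $\det B$.*

(ii) *The equations $B(u)x=0$ transversally define a connected and simply connected variety $\mathcal W\subset\mathbb P^m\times\mathbb P^{n-1}$.*

*Let $B$ and $\widetilde B$ be real and have these properties. If they have the same determinant and are positive definite at a common point, they are congruent by an element of $\mathcal G$.*

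*Proof.* Property (i) follows from Lemma 1(iv) and Bertini's theorem, since the hypersurface $\det=0$ in $V$ is smooth at the matrices of corank one. For nonzero $u$ and $x$, the map $B\mapsto B(u)x$ is onto. Hence, for general $B$, the $n$ equations cut out a chain of smooth ample divisors. As $\dim\mathcal W=m-1\ge2$, Lefschetz's theorem gives (ii). It follows from (ii) that the Picard group of $\mathcal W$ has no torsion.

For the last assertion, we may assume $B(e)=\widetilde B(e)=I$ at some point $e$. By (i), the entries of the two adjugates span the same space. So $\operatorname{adj}\widetilde B=\Lambda(\operatorname{adj}B)$ for some $\Lambda\in GL(V)$.

On a dense subset of $\mathcal W$, the matrix $\operatorname{adj}B(u)$ is a nonzero multiple of $xx^t$. Consequently, on the whole of $\mathcal W$,
$$\operatorname{rank}\Lambda(xx^t)=1,\qquad\widetilde B(u)\,\Lambda(xx^t)=0.$$
Writing $\Lambda(xx^t)=\widetilde x\widetilde x^t$ defines a morphism $[\widetilde x]:\mathcal W\to\mathbb P^{n-1}$. It pulls $\mathcal O(2)$ back to $\mathcal O(0,2)$. Since there is no torsion, it pulls $\mathcal O(1)$ back to $\mathcal O(0,1)$.

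For $1\le k\le n$, the bundle $\mathcal O(-k,1-k)$ has no cohomology on $\mathbb P^m\times\mathbb P^{n-1}$. By (F2), $[\widetilde x]=[Gx]$ for a constant matrix $G\ne0$. Thus $\widetilde BG\operatorname{adj}B$ vanishes on the hypersurface $\det B=0$.

The entries of this matrix have degree $n$, and $\det B$ is irreducible by (i). Hence $\widetilde BG=G'B$ for a constant $G'$, and $G'=G$ by evaluation at $e$. Taking a nonzero real or imaginary part, we may assume that $G$ is real. Then $G^tG$ commutes with every $B(u)$. It is scalar, because $\det B$ is irreducible. So $G$ is a nonzero multiple of an orthogonal matrix. □

## 5. Back to the value function

In this section $c-1\le m\le N-c$. Set

$$d=(m+1)(N-m+1)-\dim\mathfrak g.\tag{6}$$

In the diagonal case, $d=m(n-m)+2$.

Choose a nonempty Zariski open set of triples on which the following conditions hold:

- the triple is proper, and the complexified pair (3) extends to a flag as in Lemma 1;
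- in the semi-definite case, $F_{m+1}$ contains $S_1,S_2$ such that $S_1^{-1}S_2$ has simple eigenvalues;
- in the semi-definite case with $m\ge3$, $B$ has the properties of Lemma 4.

The programs in this set are called *regular*. They form an open dense subset of $\mathcal P$.

For a regular program, the points $([B(u_r)],[X_r])$ lie on $\Gamma$. This is a smooth irreducible curve by Lemmas 1 and 2. Identify $U$ with $F_{m+1}$. Then $\alpha,\beta$ are sections of $\mathcal O(1,0)$ on $\Gamma$, and $\xi,\eta$ are sections of $\mathcal O(0,1)$. By Lemma 1(i), with $k=m-1$ and $k=m+1$, neither pair has a common zero.

Along the central path, $\beta/\alpha-\eta/\xi=nr$. So the path is not constant, and it is Zariski dense in $\Gamma$.

**Proposition 3.** *Let $P$ be regular.*

(a) *If $\ell_1,\ell_2\in U^*$ and $\ell_1(u_r)=h(r)\ell_2(u_r)$ for all $r$, then $\ell_1=\ell_2=0$. In particular, the points $u_r$ span $U$.*

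(b) *If $R\in\operatorname{End}U$, $Z\in\mathfrak g$ and $BR+Z^tB+BZ=0$, then $R=0$ and $Z=0$.*

(c) *$\delta v=0$ if and only if $\delta P=(BR+Z^tB+BZ,\ \alpha R,\ \beta R)$ for some $R\in\operatorname{End}U$ and $Z\in\mathfrak g$. Hence $\dim\mathcal T_P=d$.*

(d) *If $\widetilde P$ is regular, $v_{\widetilde P}=v_P$ and $\mathcal T_{\widetilde P}=\mathcal T_P$, then there is $T\in GL(U)$ with $u_r=T\widetilde u_r$ for all $r$.*

*Proof.* (a) We have $\ell_1\xi=\ell_2\eta$ on $\Gamma$. Since $\xi$ and $\eta$ have no common zero, $\ell_1/\eta=\ell_2/\xi$ defines a section of $\mathcal O(1,-1)$. It is zero by Lemma 2(c). Apply Lemma 3(a).

(b) Evaluate at $u_r$ and take the inner product with $X_r$. The terms in $Z$ give $2r\operatorname{trace}Z=0$. Thus $\beta(Ru_r)=h(r)\alpha(Ru_r)$, and $\beta R=0$ by (a). The hypothesis does not involve $\beta$, so the same holds for all nearby $\beta$. Therefore $R=0$.

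It follows at once that $Z=0$ in the diagonal case. In the semi-definite case, $S_1Z$ and $S_2Z$ are skew-symmetric. Then $Z$ commutes with $S_1^{-1}S_2$, and so it is a polynomial in this matrix. Hence $S_1Z$ is also symmetric, and $Z=0$.

(c) The variations displayed are tangent to the isomorphism class, so they give $\delta v=0$. Conversely, let $\delta v=0$. By (2), the bilinear form
$$\langle\delta B(u),X\rangle-\xi(X)\,\delta\beta(u)+\eta(X)\,\delta\alpha(u)$$
on $U\times F_{m-1}^\perp$ vanishes on $\Gamma$. By Lemma 3(b), it equals $\langle Z^tB(u)+B(u)Z,X\rangle$. We may take $Z$ real.

Choosing $X\in F_{m+1}^\perp$ shows that $\delta B-Z^tB-BZ=BR$ for some $R$. Then (4) and the independence of $\xi,\eta$ give $\delta\alpha=\alpha R$ and $\delta\beta=\beta R$. By (b),
$$\dim\mathcal T_P=(m+1)(N+2)-(m+1)^2-\dim\mathfrak g=d.$$

(d) Restriction to the central path identifies the function field of $\Gamma$ with a field $\mathbb K$ of meromorphic functions of $r$. Since the first projection is generically injective on $\Gamma$, this field is generated over $\mathbb C$ by $\mathcal L_P$. By (2), $\mathcal L_P\subset\mathcal T_P\subset\mathbb K$. So $\mathbb K$ is the field generated by $\mathcal T_P$.

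As $\alpha$ and $\beta$ have no common zero, the divisor of poles of $g=\beta/\alpha$ is the divisor of zeros of $\alpha$. The points of $\Gamma$ correspond to the discrete valuations of $\mathbb K$ over $\mathbb C$. Lemma 2(b) therefore says that
$$\mathcal L_P\otimes\mathbb C=\{f\in\mathbb K:\ \operatorname{ord}f\ge\min(0,\operatorname{ord}g)\ \text{for every such valuation}\}.$$
The right-hand side depends only on $\mathcal T_P$ and $g$. Hence $\mathcal L_P=\mathcal L_{\widetilde P}$. By (a), the coordinates of $u_r$ and those of $\widetilde u_r$ are two bases of this space. □

Part (d) recovers one central path, and the determinant along it. To recover the determinant everywhere, we vary $\alpha$ and $\beta$ and show that $T$ does not change.

**Proposition 4.** *Let $\Psi$ be a smooth map from an open set of regular programs to the regular programs. Assume that $v_{\Psi(P)}=v_P$ for all $P$ in this set. Then $P$ and $\Psi(P)$ are barrier-equivalent. They are isomorphic, except possibly in the semi-definite case with $m=2$.*

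*Proof.* Differentiation gives $\mathcal T_P\subset\mathcal T_{\Psi(P)}$, and both spaces have dimension $d$. By Proposition 3(d), $u_r=T\widetilde u_r$ for some $T$ which depends on $P$.

Fix $P_0=(B,\alpha_0,\beta_0)$. Keep $B$ fixed, and let $(\alpha,\beta)$ vary in a product of small balls around $(\alpha_0,\beta_0)$. Write $\Psi(B,\alpha,\beta)=(\widetilde B,\widetilde\alpha,\widetilde\beta)$, and let $\widetilde B_0$ be the value of $\widetilde B$ at $P_0$. Comparing (2) for the two programs, we obtain

$$(\delta\widetilde\beta-\delta\beta\,T)(\widetilde u_r)-h(r)\,(\delta\widetilde\alpha-\delta\alpha\,T)(\widetilde u_r)-\langle\delta\widetilde B(\widetilde u_r),\widetilde X_r\rangle=0.\tag{7}$$

By Proposition 3(c), $\delta\widetilde B$ is always tangent to the orbit of $\widetilde B$ under $GL(U)\times\mathcal G$. By Proposition 3(b), the action identifies a neighborhood of $\widetilde B_0$ with the product of a neighborhood of the identity and a transversal to the orbit. The transversal coordinate of $\widetilde B$ has zero derivative, so it is constant. Thus $\widetilde B=\gamma\cdot\widetilde B_0$, where the group element $\gamma$ depends smoothly on $(\alpha,\beta)$.

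Replace $\Psi$ by $\gamma^{-1}\cdot\Psi$, and change $T$ accordingly. This preserves the value functions and the property in Proposition 3(a). Now $\delta\widetilde B=0$ in (7), and that property gives

$$\delta\widetilde\alpha=\delta\alpha\,T,\qquad\delta\widetilde\beta=\delta\beta\,T.$$

The first equation shows that $\widetilde\alpha$ does not depend on $\beta$, so neither does its Jacobian $T$. The second shows likewise that $T$ does not depend on $\alpha$. Hence $T$ is constant.

The points $\widetilde u_r$ span $U$, and the two programs have the same $g$. So $\widetilde\alpha=\alpha T$ and $\widetilde\beta=\beta T$. By fact (c) of Section 2,
$$\det B(u_1)=\det\widetilde B_0(T^{-1}u_1)$$
for every $(\alpha,\beta)$. The points $u_1$ obtained in this way cover an open set. Indeed, by (1), any $u$ near the central point of $P_0$ is obtained with
$$\alpha=\alpha_0/\alpha_0(u),\qquad\beta=B^*\big(B(u)^{-1}\big)+h_{P_0}(1)\,\alpha.$$
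Therefore $\det\widetilde B_0(u)=\det B(Tu)$ identically, and the programs are barrier-equivalent.

Isomorphism follows from Lemma 4 in the semi-definite case with $m\ge3$. In the diagonal case it follows from unique factorization of the determinant. □

## 6. Description of the programs with a given value function

**Theorem 1.** *Let $n\ge3$ and $1\le m\le N-1$, and let $P\in\mathcal P$ be generic. Consider all the programs $\widetilde P\in\mathcal P$ with $v_{\widetilde P}=v_P$.*

(a) *In the diagonal case, and in the semi-definite case with $m\notin\{2,N-2\}$, they are all isomorphic to $P$.*

(b) *In the semi-definite case with $m\in\{2,N-2\}$, they form exactly $2^{(n-1)(n-2)/2}$ isomorphism classes. For $m=2$ all these classes are barrier-equivalent. For $m=N-2$ no two of them are.*

*Proof.* The cases $m=1$ and $m=N-1$ are Proposition 1.

*Step 1: $c-1\le m\le N-c$.* Let $\approx$ denote barrier-equivalence in the semi-definite case with $m=2$, and isomorphism otherwise. Let $\mathcal E$ be the set of $P$ for which some $\widetilde P\not\approx P$ has the same value function. By (1), fact (c) and the Tarski–Seidenberg theorem, $\mathcal E$ is semi-algebraic. It is enough to show that its interior is empty.

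Suppose not. Semi-algebraic selections exist and are smooth on a dense open set [3]. Hence there are a nonempty open set $\Omega$ of regular programs and a smooth map $\Phi:\Omega\to\mathcal P$ such that
$$v_{\Phi(P)}=v_P,\qquad\Phi(P)\not\approx P\qquad(P\in\Omega).$$
Fix $P\in\Omega$ and set $\widetilde P=\Phi(P)$. This program is proper, but it need not be regular.

By semi-continuity and density, $\dim\mathcal T_Q\le d$ for every $Q\in\mathcal P$. As $\mathcal T_P\subset\mathcal T_{\widetilde P}$, these two spaces are equal. Choose $r_1,\dots,r_d$ such that evaluation at these points is bijective on $\mathcal T_P$. Then
$$\pi(Q)=(v_Q(r_1),\dots,v_Q(r_d))$$
is a submersion at $P$ and at $\widetilde P$. Near $\widetilde P$, the bound $\dim\mathcal T_Q\le d$ shows that $\delta\pi=0$ implies $\delta v=0$. So, on a neighborhood $W$ of $\widetilde P$ in which the fibers of $\pi$ are connected, $v_Q$ depends only on $\pi(Q)$.

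Let $s$ be a smooth local section of $\pi$ through $P$, and set $\Psi=s\circ\pi$. Then $\Psi(\widetilde P)=P$. For $Q$ near $\widetilde P$, the programs $Q$ and $\Phi(\Psi(Q))$ lie in $W$ and have the same image under $\pi$. Hence
$$v_Q=v_{\Phi(\Psi(Q))}=v_{\Psi(Q)}.$$
By Proposition 4, $Q\approx\Psi(Q)$ for all regular $Q$ near $\widetilde P$. Let $Q\to\widetilde P$. Proposition 2 gives $\widetilde P\approx P$, a contradiction. This completes the proof of (a).

*Step 2: $m=2$, semi-definite case.* By Step 1, after a change of variables, $\widetilde P=(\widetilde B,\alpha,\beta)$ with
$$\det\widetilde B=\det B,\qquad\widetilde B(u_1)\succ0.$$
Conversely, every such $\widetilde B$ defines the same barrier function. It is injective, since the Hessian of this function is definite, and it satisfies (H2) by (1). So it gives a program with the same $v$.

An isomorphism between two of these programs fixes every $u_r$, and so has $T=I$ by Proposition 3(a). We must therefore count the maps $\widetilde B$ up to congruence.

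Every hyperbolic ternary form has a definite symmetric determinantal representation [10], so $\det B$ is generic when $B$ is. A generic hyperbolic ternary form of degree $n$ has exactly $2^{(n-1)(n-2)/2}$ congruence classes of such representations [10, 15]. This is the required count.

*Step 3: $m=N-2$, semi-definite case.* The count follows from Step 2 and (5). For each of the programs obtained, $F_{m+1}$ is a hyperplane $X_0^\perp$. Here $X_0$ is the matrix of the dual program at a nonzero point of $\ker\xi\cap\ker\eta$. It is invertible for generic $P$. It is then invertible for all the programs, because their duals are barrier-equivalent.

The hyperplanes $X_0^\perp$ with $X_0$ invertible are all congruent over $\mathbb C$, and the properties in Lemma 4 are invariant under congruence. So they hold for all our programs. By that lemma, two of them which are barrier-equivalent are isomorphic. □

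**Corollary 1.** *In case (a), the objective values $g(r)=b^ty(r)$ along the central path determine a generic program in $\mathcal P$, up to isomorphism and multiplication of $B$ by a positive constant.*

*Proof.* We have $(v/r)'=-(g-nr)/r^2$. So $\widetilde g=g$ implies $\widetilde v(r)=v(r)+\kappa r$ for a constant $\kappa$. Multiply $\widetilde B$ by $e^{\kappa/n}$ and apply Theorem 1. □

Finitely many values of $r$ are enough. The argument is a dimension count in the manner of Sontag [16].

**Theorem 2.** *Let $c-1\le m\le N-c$, let $d$ be given by (6), and let $P$ be regular.*

(a) *For almost every $(r_0,\dots,r_d)\in(0,\infty)^{d+1}$, every $Q\in\mathcal P$ with $v_Q(r_i)=v_P(r_i)$ for all $i$ satisfies $v_Q=v_P$.*

(b) *This conclusion fails for almost every choice of $d-1$ values of $r$.*

*Proof.* (a) Set $w_Q=v_Q-v_P$. For integers $k_0,\dots,k_d\ge0$, consider the set of $(Q,r_0,\dots,r_d)$ such that
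$$w_Q^{(k_i)}(r_i)=0,\qquad w_Q^{(k_i+1)}(r_i)\ne0\qquad(0\le i\le d).$$
It is a manifold, on which $\delta r_i=-\delta v^{(k_i)}(r_i)/w_Q^{(k_i+1)}(r_i)$. Since $\dim\mathcal T_Q\le d$, its projection to $\mathbb R^{d+1}$ has rank at most $d$. By Sard's theorem, the image has measure zero.

If $w_Q$ vanishes at all the $r_i$ but not identically, these zeros have finite order by analyticity. Then $(r_0,\dots,r_d)$ lies in one of these countably many images.

(b) The space $\mathcal T_P$ consists of analytic functions. So evaluation at almost any $d-1$ points maps it onto $\mathbb R^{d-1}$. The programs with the prescribed values then form a manifold near $P$. As $\dim\mathcal T_P=d$, this manifold has a tangent vector with $\delta v\ne0$. □

We leave open whether exactly $d$ values can suffice.

## 7. Examples

### 7.1. Genericity is needed

Given a graph on six vertices, consider the linear program

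$$\inf\Big[-\sum_{i=1}^6y_i\ :\ y_i\ge0\ \text{for each vertex},\quad y_i+y_j\le1\ \text{for each edge}\Big].$$

Take first the cycle of length six, and then two disjoint triangles. This is the usual pair of graphs that colour refinement does not separate; see [9] for the connection with linear programming. Both programs are proper, with $(m,n)=(6,12)$. By symmetry, the coordinates of a central point are all equal. In both cases, therefore,

$$v(r)=12r\ln r+6\min_{0<t<1/2}\,\big[-t-r\ln t-r\ln(1-2t)\big].$$

The first polytope has 18 vertices, which are the stable sets of the cycle. The second is the product of two polytopes with 5 vertices, so it has 25. The feasible sets are not affinely equivalent.

### 7.2. The size must be fixed

Add to any program a new variable $z$ with cost $z$, and a new diagonal block equal to $\mathrm ez$, where $\mathrm e=\exp(1)$. The size becomes $(m+1,n+1)$. The value function changes by

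$$\min_{z>0}\,[\,z+r\ln r-r\ln(\mathrm ez)\,]=0.$$
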